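# Manipulating Scoring Rules with Averaged Partial Votes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scoring rule can accept partial votes by giving each unranked candidate the average of the unused scores. Narodytska and Walsh proved that the Borda count, extended in this way, is NP-hard for two unweighted voters to manipulate. We go from Borda to all scoring rules with polynomially bounded integer scores. Votes are unweighted, any voter may cast a partial vote, and the coalition size is part of the input. Let $w(m)$ count the positions that score more than last place when there are $m$ candidates. Manipulation is NP-complete if $w(m)\ge m^{\Omega(1)}$, takes subexponential time if $w(m)=m^{o(1)}$, and takes polynomial time if $w$ is bounded. In particular, veto, which is easy to manipulate with complete votes, becomes NP-complete. We also show that the averaged Borda count is NP-complete to manipulate for every fixed coalition size of two or more.

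## 1 INTRODUCTION

Voters who face a long list of candidates often rank only some of them. A scoring rule must then decide what the others receive. Averaging shares the unused points equally among the unranked candidates, so that every vote hands out the same total. Under the veto rule, for example, a voter who leaves five candidates unranked casts a fifth of a veto against each.

Narodytska and Walsh [10] asked how such conventions affect the complexity of manipulation. For the averaged Borda count, Borda$_{av}$, they proved NP-hardness with two unweighted manipulators, building on the result for complete votes [2, 3]. They suggested that other scoring rules might behave similarly. Later work has concentrated on weighted manipulation. Menon and Larson [8] classified the weighted problem for scoring rules with three candidates, and Fitzsimmons and Hemaspaandra [4] considered more general ties.

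We treat the unweighted problem for all rules with polynomially bounded integer scores. The quantity that matters is the *width* of the rule, the number of positions that score more than last place. Our main result (Proposition 8) is that manipulation is NP-complete whenever the width is polynomially large. For pure rules the converse also holds, under an assumption on the hardness of satisfiability. For Borda$_{av}$ we extend hardness from two manipulators to any fixed larger number (Proposition 9).

The picture with complete votes is different. There, Hemaspaandra and Schnoor [7] showed that every rule with a bounded number of different scores can be manipulated in polynomial time, generalizing a result for veto and approval rules [13]. Many of these rules have large width. Hence partial voting makes veto, $t$-veto and $\lfloor m/2\rfloor$-approval intractable to manipulate. Increases in the complexity of manipulation were known for a variant of Borda on a special class of elections [10], and for weighted single-peaked electorates [4, 9]. Ours needs no weights and no restriction on the electorate. Equal sharing of a vote is also known to cause hardness in a different problem, the election of a committee by satisfaction approval voting [1].

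## 2 BACKGROUND

A *scoring rule* gives, for each number $m$ of candidates, a rational vector $s_1\ge\dots\ge s_m$ that is computable in time polynomial in $m$. A vote ranks a nonempty set of candidates. Its $i$th choice scores $s_i$, and each unranked candidate scores the mean of the entries left over.

In the *manipulation problem* we are given the candidates, a list of fixed votes, a preferred candidate $p$, and a number $k$ of manipulators in unary. We ask if the manipulators can vote so that nobody outscores $p$. Thus ties favour the coalition. All votes are unweighted and, as in [10], all may be partial.

The *width* $w=w(m)$ is the number of entries greater than $s_m$. We distinguish three kinds of rule.

- **Wide rules:** for some constant $\lambda>0$, we have $w(m)\ge m^\lambda$ for all large $m$.
- **Pure rules:** the vector for $m+1$ candidates is obtained by inserting one entry into the vector for $m$. The width of such a rule never decreases.
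- **Rules of polynomial spread:** after scaling, different scores differ by at least 1, and $s_1-s_m$ is bounded by a polynomial in $m$. This includes all rules with polynomially bounded integer scores.

We reduce from two NP-complete problems.

- **Permutation Sum** [12]: given integers $X_1,\dots,X_q\in[2,2q]$ with sum $q(q+1)$, are there permutations $\pi,\pi'$ of $1,\dots,q$ with $\pi(i)+\pi'(i)=X_i$ for all $i$?
- **Restricted SAT** [11]: satisfiability where clauses have one to three literals, and each variable occurs twice positively and once negatively. To reach this form from 3SAT, give each occurrence its own variable, link the copies of a variable by a cycle of implications, and negate variables as needed.

We also use the fact that a positive integer $N$ has $N^{o(1)}$ divisors [6].

## 3 PARTIAL VOTES AND PACKING

It helps to number positions from the bottom. Put

$$b_i=s_{m+1-i}-s_m,\qquad a_r=\frac{b_1+\dots+b_r}{r},\qquad z=m-w.$$

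Subtracting $s_m$ changes no outcome. Exactly $z$ of the $b_i$ are zero. We have

$$\delta_r:=a_{r+1}-a_r=\frac{b_{r+1}-a_r}{r+1},\tag{1}$$

so $a_r$ is zero up to $r=z$ and increases strictly from there.

A *ballot of type $r$* on $n$ rivals, where $1\le r\le n$, places one rival in each of the slots $1,\dots,n$. Slots $1,\dots,r$ pay $a_r$ each, and their occupants are *unranked*. A slot $i>r$ pays $b_i$, and its occupant is *ranked*. A complete vote has type 1.

A *packing instance* consists of $n$ rivals, a number $k$, and a *cap* for each rival. A *solution* is a list of $k$ ballots in which each rival's total payment, or *load*, is at most its cap. The *slack* $\tau$ is the sum of the caps minus $k(b_1+\dots+b_n)$. Every ballot pays the same total. So in any solution the *shortfalls*, cap minus load, are nonnegative and sum to $\tau$.

The next result adapts a standard way of constructing votes with given scores (see [3]).

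**Proposition 1.** *Manipulation with $m$ candidates reduces to packing with $m-1$ rivals. Conversely, let $n\le m-2$. A packing instance on $n$ rivals, with each cap given as a sum of $k$ numbers from $\{a_i,b_i:i\le n\}$, reduces to manipulation with $m$ candidates and $k$ manipulators in time polynomial in $m$ and $k$.*

**Proof:** Exchanging $p$ with the first choice of a vote never hurts $p$, so the manipulators may put $p$ first. The cap of a rival is then $kb_m$ minus its lead over $p$ in the fixed votes. This gives the first claim.

For the second, take $p$, the rivals, and $m-n-1$ spare candidates, one of which is $d$. For each rival $c$ and each term $t$ of its cap, take a vote in which $d$ is first and $c$ scores $t$. The $m$ cyclic shifts of the candidates through the slots of this vote give everybody the same total. Add these votes, but exchange $c$ and $d$ in the original one. This moves $b_m-t$ points from $d$ to $c$. In the end each rival leads $p$ by $kb_m$ minus its cap, and no spare candidate leads $p$.

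A packing solution becomes a manipulation when we put $p$ and then the spares on top of every ballot. Conversely, take a successful manipulation with $p$ first in every vote. Exchanging spares with rivals in higher slots raises no rival's score, so we may suppose that the rivals fill the lowest $n$ slots. A vote of type $r>n$ pays each rival $a_r\ge a_n$, and we replace it by a ballot of type $n$. This gives a packing solution. ∎

## 4 RULES OF SMALL WIDTH

Rules of small width yield to an adaptation of the dynamic program for complete votes in [7]. No bound on the scores is needed.

**Proposition 2.** *For every scoring rule, manipulation can be decided in time $(k+2)^{O(w^2)}$ times a polynomial in the input size.*

**Proof:** We may assume $w\ge1$. Consider the packing instance with $n=m-1$. Types below $z$ pay the same as type $z$, so there are $w$ types to consider, each with fewer than $w$ ranked slots. Try every choice of the numbers $k_r$ of ballots of each type.

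Let $y_{c,r,i}$ count the ballots of type $r$ that put rival $c$ in slot $i>r$. These numbers determine the load of $c$, and they satisfy

$$\sum_i y_{c,r,i}\le k_r,\qquad \sum_c y_{c,r,i}=k_r.$$

Conversely, any nonnegative integers that satisfy these conditions come from ballots. For each $r$ they define a bipartite multigraph between rivals and ranked slots. Slots have degree $k_r$ and rivals have degree at most $k_r$. By König's edge colouring theorem, the graph splits into $k_r$ matchings, each covering every ranked slot.

We can therefore process the rivals one at a time, recording the reachable vectors of partial sums $\sum_c y_{c,r,i}$. There are at most $(k+1)^{w^2}$ vectors, and at most that many choices for each rival. ∎

## 5 WIDE RULES

Throughout this section we fix a wide rule of polynomial spread, scaled as in the definition. Our reductions take an integer parameter $x$ and use $m=x^{\lceil31/\lambda\rceil}$ candidates. We suppose that $x$ exceeds a constant that depends only on the rule. Then, for a constant integer $\kappa$,

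$$w\ge x^{31},\qquad m\le x^\kappa,\qquad b_m\le x^\kappa,\qquad mb_m<2^x.$$

We say there is a *long run* if some positive value occurs at least $x$ times among $b_1,\dots,b_{m-2}$. We give one reduction for vectors with a long run and another for the rest.

### 5.1 Long runs

Veto is the simplest rule with a long run. Suppose the candidates are $p,a,b,c$. One fixed vote vetoes $p$, one vetoes $c$, and one leaves just $a$ and $b$ unranked. No further complete vote makes $p$ win. However, a second vote that leaves just $a$ and $b$ unranked does.

In general, the coalition must combine fractions $1/r$ of a veto. When the denominators are close together, their power sums govern the sums of these fractions. We therefore begin with a problem about power sums.

For a finite set $S$ of integers, let $P_j(S)=\sum_{u\in S}u^j$. Write $S\equiv_dS'$ if $P_j(S)=P_j(S')$ for $0\le j\le d$. A *$d$-system* consists of a set $U$ of positive integers in unary, a supply $f(u)\in\{0,\dots,q\}$ for each $u\in U$, and nonempty lists $F_1,\dots,F_q$ of subsets of $U$. The sets within a list must be $\equiv_d$-equivalent. Writing $P_j(F_i)$ for their common power sum, we also require

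$$\sum_{i=1}^qP_j(F_i)=\sum_{u\in U}f(u)u^j\qquad(0\le j\le d).\tag{2}$$

A *weak cover* is a sequence $S_1,\dots,S_q\subseteq U$ such that each $u$ lies in exactly $f(u)$ of the sets, and $S_i$ is $\equiv_d$-equivalent to the sets in $F_i$. It is a *strong cover* if $S_i\in F_i$ for all $i$.

We use Prouhet's classical doubling construction for equal power sums. Gandikota, Ghazi and Grigorescu [5] used equal power sums to prove hardness of a related subset sum problem over large fields. Here the numbers must be polynomially bounded.

**Proposition 3.** *Fix $d\ge1$. In polynomial time we can turn a Permutation Sum instance into a $d$-system that has a strong cover if the instance is solvable, and no weak cover otherwise.*

**Proof:** For $d=1$, let $U=\{1,\dots,q\}\cup\{4q+1,\dots,5q\}$, with all supplies 1. Let $F_i$ contain the pairs $\{s,4q+t\}$ with $1\le s,t\le q$ and $s+t=X_i$. Condition (2) holds. Any pair from $U$ with sum $4q+X_i$ has one element in each half. So weak covers are strong, and they correspond to solutions of the instance.

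To pass from $d$ to $d+1$, let $L=\max U$ and $T=2^{d+1}L^{d+2}+1$. For each $u\in U$, add an element $T+u$ with supply $q-f(u)$. Replace each listed set $S$ by

$$\widehat S=S\cup\bigl(T+(U\setminus S)\bigr).$$

Then

$$P_j(\widehat S)=\sum_{u\in U}(T+u)^j-\sum_{u\in S}\bigl((T+u)^j-u^j\bigr).$$

For $j\le d+1$, the last summand is a polynomial in $u$ of degree at most $d$. Hence the sets in each new list are $\equiv_{d+1}$-equivalent, and (2) holds up to degree $d+1$. Strong covers map to strong covers.

Now suppose $S'\cup(T+S'')\equiv_{d+1}\widehat S$, where $S',S''\subseteq U$. Put $\mu_j=P_j(S')-P_j(S)$ and $\nu_j=P_j(S'')-P_j(U\setminus S)$. For $j\le d+1$ these integers have absolute value at most $L^{d+2}$, and

$$\mu_j+\sum_{i=0}^j\binom ji\nu_iT^{j-i}=0.$$

For $j=d+1$, the left side is a polynomial in $T$ with integer coefficients of absolute value below $T$. Its lowest nonzero coefficient would have to be divisible by $T$, so all its coefficients vanish. Thus $\nu_0=\dots=\nu_d=0$. The other equations then give $\mu_0=\dots=\mu_d=0$. So intersecting a new weak cover with $U$ gives an old weak cover.

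Each of the $d-1$ steps increases the size polynomially. ∎

**Proposition 4.** *Suppose the scores are integers. Let $x$ be at least a suitable polynomial in $q$, and suppose there is a long run. Then Permutation Sum on $q$ numbers reduces to manipulation with $m$ candidates in time polynomial in $x$.*

**Proof:** Take the system from Proposition 3 with $d=4\kappa$. Put $k=|U|$ and $\Lambda=\max U+k+q$. We require $x\ge\Lambda^{d+10}$.

Let $b_{h+1}=\dots=b_{h+x}=\beta>0$, where $h+x\le m-2$, and put $\gamma=\sum_{i\le h}(\beta-b_i)$. This is an integer between 1 and $x^{2\kappa}$, and

$$a_r=\beta-\gamma/r\qquad(h\le r\le h+x).$$

Choose an integer $n\in[h+x/2,h+x]$ such that

$$\text{no integer in }[n-\Lambda,n]\text{ divides any of }\gamma,2\gamma,\dots,\Lambda\gamma.\tag{3}$$

These multiples have at most $\Lambda x^{o(1)}$ divisors in all, and each divisor excludes $\Lambda+1$ values of $n$. So $n$ exists and can be found by trial.

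Put $R=n-k-q$. For $u\in U$ and $S\subseteq U$, define

$$r_u=R-u,\qquad t_u=\gamma/r_u,\qquad t(S)=\sum_{u\in S}t_u.$$

Note that $R\ge x/3$ and $h<n-\Lambda\le r_u<n$.

**The instance.** There are $n$ rivals and $k$ ballots. We intend ballot $u$ to have type $r_u$. It then pays $\beta$ to each of $k+q+u$ ranked rivals, and $\beta-t_u$ to the rest.

Each rival has a *model set* $M\subseteq U$, and its cap is $k\beta-t(U\setminus M)$. This is its load if it is ranked on exactly the ballots in $M$, so Proposition 1 applies. The rivals are as follows.

- For each $u$, one *marker* has model set $U\setminus\{u\}$.
- For each $i$, one *list rival* has as its model set a member $S_i^*$ of $F_i$ that maximizes $t$.
- For each $u$, there are $q+u+1-f(u)$ *fillers* with model set $\{u\}$.
- All other rivals have the empty model set.

The first three groups have $O(\Lambda^2)$ members, which is fewer than $n$.

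Given a strong cover, let ballot $u$ rank the $k-1$ markers of the other elements, its own fillers, and the $f(u)$ list rivals with $u\in S_i$. It ranks $k+q+u$ rivals as intended, and all caps are met.

**The slack is tiny.** Each ballot pays $n\beta-\gamma$ in total, and $k\gamma=\sum_ur_ut_u$. Hence

$$\tau=\sum_{\text{rivals}}t(M)-\sum_u(k+q+u)t_u=\sum_it(S_i^*)-\sum_uf(u)t_u.$$

Expanding $1/(R-u)$ as a geometric series gives, for every $S\subseteq U$ and $e\ge0$,

$$0\le\frac{t(S)}{\gamma}-\sum_{j=0}^e\frac{P_j(S)}{R^{j+1}}\le\frac{2\Lambda^{e+2}}{R^{e+2}}.\tag{4}$$

Take $e=d$. By (2), the main terms in $\tau$ cancel. Since $d=4\kappa$, we get

$$\tau\le\frac{2\gamma\Lambda^{d+3}}{R^{d+2}}\le\frac{\gamma}{4R^{d+1}}<x^{-2\kappa}\le\frac1{n^2}.$$

If $S\not\equiv_dS'$, apply (4) with $e$ equal to the first degree at which their power sums differ. This gives

$$|t(S)-t(S')|\ge\frac{\gamma}{2R^{e+1}}>\tau.\tag{5}$$

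**The markers force the types.** Consider any solution. Call $\beta$ minus a payment its *deficit*. A ranked slot has a nonnegative integer deficit. An unranked slot on a ballot of type $r$ has a deficit that is a multiple of $1/r$ and is at least $\beta-a_n=\gamma/n$.

The total deficit of marker $u$ lies in $[t_u,t_u+\tau]$, and $t_u+\tau<2\gamma/n$. So this marker is unranked at most once. Its total deficit is therefore a fraction with denominator at most $n$. Distinct fractions of this kind differ by at least $1/n^2$, so the total is exactly $t_u$.

By (3), $t_u$ is not an integer. Hence marker $u$ is unranked on exactly one ballot. Its deficit there is at most $t_u$ and is congruent to $t_u$ modulo 1. For $u\ne u'$, the difference

$$t_u-t_{u'}=\frac{\gamma(u-u')}{r_ur_{u'}}$$

is not an integer, again by (3). So different markers are unranked on different ballots. This accounts for all $k$ ballots, and we name each after its marker.

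Ballot $u$ pays its unranked rivals at least $\beta-t_u=a_{r_u}$, so its type is at least $r_u>h$. Thus every ranked slot on every ballot has deficit 0. The whole deficit of marker $u$ then comes from ballot $u$, whose type must be exactly $r_u$.

**Reading off a cover.** Consider a rival with model set $M$ that is ranked on the set $S$ of ballots. Its shortfall is $t(M)-t(S)$ and lies in $[0,\tau]$. By (5), $S\equiv_dM$. Except possibly for list rivals, $M$ has $0$, $1$ or $k-1$ elements. Such a subset of $U$ is determined by its size and sum, so $S=M$. Ballot $u$ therefore ranks exactly $f(u)$ list rivals, and their sets $S$ form a weak cover. By Proposition 3, the Permutation Sum instance is solvable. ∎

### 5.2 Short runs

Now suppose there is no long run. Two manipulators will suffice. The proofs for Borda [2, 3, 10] rely on the scores forming an arithmetic progression, which we cannot assume. Instead, we use partial votes to discard all but a chosen set of scores. We first give a construction that works if the ballot types are prescribed, and then show how to force the types.

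Put $\ell=x^7$. A *frame* consists of integers $z\le r_1\le r_2<n\le m-2$ and an interval $J\subseteq(r_2,n]$ of $\ell-1$ positions, such that:

- $2(n-r_1)<n$;
- the largest of the numbers $b_i-a_{r_j}$, for $i\in J$ and $j\in\{1,2\}$, is less than $3/2$ times the smallest.

Write $A=a_{r_1}+a_{r_2}$. Let $b^-$ and $b^+$ be the lowest and highest scores on $J$.

**Proposition 5.** *Suppose there is no long run. Given a frame and a Restricted SAT formula with at most $x/3$ occurrences of literals, we can build in polynomial time a packing instance on $n$ rivals with $k=2$ and the following properties.*

1. *Each cap is a sum of two numbers from $\{a_i,b_i:i\le n\}$. It either lies in $[2b^-,2b^+]$ or is at most $b_n+a_{r_2}$.*
2. *All but at most $2(n-r_1)$ rivals are* sinks*, with cap $A$. The slack is at most $4x(b^+-b^-)$.*
3. *There is a solution with types $r_1,r_2$ if and only if the formula is satisfiable.*

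**Proof:** View each slot $i>r_j$ of ballot $j$ as an *item* of size $b_i-a_{r_j}>0$. Call a rival's cap minus $A$ its *capacity*. With types $r_1,r_2$, a rival meets its cap exactly when its items fit within its capacity.

Build a graph with a vertex for each variable, a vertex for each clause, and a *relay* vertex for each occurrence of a literal. Join each relay to its variable and its clause. There are at most $x$ vertices and at most $x$ edges. Variables and clauses will own items of ballot 1, and relays will own items of ballot 2.

**Choosing the items.** At least $x^6$ different scores occur on $J$. Group them into disjoint triples of consecutive values. The *span* of a triple is its highest value minus its lowest. Spans lie in $[1,2^x)$. So for some $g\le b^+-b^-$, at least $x^5/4$ triples have spans in $[g,2g)$. The lowest values of these triples are at least $g$ apart.

Sort these triples by span and divide them into thirds. Positive relays draw a triple from the first third, variables and clauses from the second, and negative relays from the last. For a vertex $v$, let $y_v$ be the size, on its ballot, of an item with the lowest score of its triple. We choose the triples so that

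$$|y_u+y_v-y_{u'}-y_{v'}|>8gx\quad\text{whenever the multisets }\{u,v\},\{u',v'\}\text{ differ}.\tag{6}$$

The usual greedy construction of a Sidon set achieves this. A new value must be more than $8gx$ from every point $y_u+y_v-y_{u'}$ and $(y_u+y_v)/2$ formed from earlier values. There are at most $2x^3$ such points, and each excludes at most $16x+1$ triples. Each third has more than $x^5/13$ triples, so a choice remains.

A vertex owns one item for each value that it uses from its triple.

- A variable uses all three values. Call the sizes $V_0<V_1<V_2$.
- A positive relay uses the two lowest values, and a negative relay uses the lowest and the highest. In either case, call the sizes $L<H$.
- A clause uses as many values as it has literals.

Each vertex thus owns as many items as it has edges. By (6), no item has two owners.

**The rivals.** Each edge is a rival. Its capacity is the largest total size of a *permitted* pair, which has one item from each end:

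| Edge | Permitted pairs |
|---|---|
| variable to first positive relay | $(V_0,H)$ and $(V_1,L)$ |
| variable to second positive relay | $(V_1,H)$ and $(V_2,L)$ |
| variable to negative relay | $(V_0,H)$ and $(V_2,L)$ |
| clause to relay | all except the clause's largest item with $H$ |

No other pair with one item from each end fits. For $(V_2,L)$ in the first row, this is because $H-L<V_2-V_0$. For $(V_1,H)$ in the third row, it is because $H-L>V_2-V_1$. Both inequalities follow from the order of the spans. The remaining cases are immediate.

For each unowned item, add a *keeper* whose capacity is the size of that item. Fill up to $n$ rivals with sinks, of capacity 0. There are at most $2(n-r_1)$ items, and hence at most that many edges and keepers.

The capacity of an edge $uv$ is at most $y_u+y_v+4g$. The owned items have total size at least $\sum_{uv}(y_u+y_v)$. So $\tau\le4gx$, and properties 1 and 2 hold.

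**From an assignment to a solution.** A true variable gives $V_0,V_1,V_2$ to its edges, in the order of the table. A false variable gives $V_1,V_2,V_0$. The relay of a true literal sends $H$ towards its variable and $L$ towards its clause. Other relays do the opposite. Each clause sends its largest item towards a true literal, and one remaining item along each other edge. Keepers take their own items. All items fit, and no rival holds two items of one ballot. This gives a solution with types $r_1,r_2$.

**From a solution to an assignment.** Regard a solution with types $r_1,r_2$ simply as a packing of items, and forget the limit of one item per ballot. If a keeper does not hold its own item, exchange its whole content with that item. No capacity is exceeded, and keepers treated earlier are unaffected.

After these exchanges the keepers are full, so the edges hold exactly the owned items. By the second condition on a frame, no edge holds three items. There are twice as many owned items as edges, so each edge holds two.

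Suppose edge $uv$ holds items owned by $u'$ and $v'$. Its unused capacity is at most $\tau$, so $|y_u+y_v-y_{u'}-y_{v'}|\le\tau+4g\le8gx$. By (6), $\{u',v'\}=\{u,v\}$. Thus every edge holds a permitted pair.

Call a relay *active* if it sends $H$ towards its variable. Each clause has an active relay, on the edge that holds its largest item. If a negative relay is active, its variable edge holds $V_0$. The first positive edge must then hold $(V_1,L)$, and the second $(V_2,L)$. So neither positive relay is active. Setting a variable to false exactly when its negative relay is active satisfies the formula. ∎

The sinks will force the types. The danger is that two nearly complete ballots might pay each sink about $A$ by running in opposite directions. We show that $A$ can be chosen to prevent this.

We need a counting observation. Suppose two nondecreasing sequences $\alpha,\alpha'$ of length $n$ are paired by a permutation, and fewer than $Q$ pairs have a sum outside $[A-\varepsilon,A]$. Then

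$$\alpha_i+\alpha'_j\ge A-\varepsilon\ \text{ if }i+j\ge n+Q,\qquad \alpha_i+\alpha'_j\le A\ \text{ if }i+j\le n-Q.\tag{7}$$

Indeed, in the first case at least $Q$ pairs have indices at most $i$ and $j$ respectively. In the second, at least $Q$ pairs have indices at least $i$ and $j$ respectively.

Put $K=x^{12}$ and $v(r)=b_{r+\ell}-b_r$. With a position $r$ we associate $n=r+4\ell$ and $\varepsilon=v(r)/x^{10}$. Call $(r,A)$ *mirrored* if some permutation $\pi$ of $1,\dots,n$ has $b_i+b_{\pi(i)}\in[A-\varepsilon,A]$ with fewer than $9K$ exceptions $i$. This can be tested by bipartite matching.

**Proposition 6.** *Suppose there is no long run and $z\le x^{30}$. In polynomial time we can find $\delta>0$, a position $r\in[x^{30},2x^{30}]$ and $r_2\in\{r,r+1\}$ such that:*

1. *$0.99\delta\le\delta_t\le1.01\delta$ and $v(t)\ge v(r)/2$ whenever $|t-r|\le3K$;*
2. *$0<v(r)\le x^9\delta$ and $b_n-b_r\le2x^{29}\delta$;*
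3. *$(r,a_r+a_{r_2})$ is not mirrored.*

**Proof:** Write $g_t=b_{t+1}-b_t$ for the $t$th gap, and put

$$\sigma_t=t(t+1)\delta_t=\sum_{i\le t}(b_{t+1}-b_i).$$

Then $\sigma_t-\sigma_{t-1}=tg_t\ge0$. On $[x^{30},2x^{30}]$ we have $1\le\sigma_t<2^x$. Cut this range into $x^2$ intervals of length $x^{28}$. On one of them, starting at $t_0$, the value of $\sigma$ grows by a factor of at most $2^{1/x}\le1+1/x$. Let $\delta=\delta_{t_0}$ and $I=(t_0,t_0+x^{28}]$. Then $0.99\delta\le\delta_t\le1.01\delta$ throughout $I$, and

$$\sum_{t\in I}g_t\le\frac{\sigma_{t_0}}{x(t_0+1)}\le2x^{29}\delta.$$

**Many positions satisfy 1 and 2.** Cut $I$ into $x^{14}$ pieces of length $x^{14}$. In at least half of them, the gaps sum to at most $4x^{15}\delta$. The middle third of such a piece contains at least $x^7/4$ disjoint groups of $\ell$ consecutive gaps. It therefore contains a position $r$ with $v(r)\le16x^8\delta\le x^9\delta$.

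While some $t$ within $3K$ of $r$ has $v(t)<v(r)/2$, move $r$ to $t$. As there is no long run, $1\le v<2^x$ on $I$. So we stop after at most $x$ moves, at distance at least $x^{14}/4$ from both ends of the piece. We obtain a list of at least $x^{14}/2$ positions that satisfy 1 and 2. Any two are at least $x^{14}/2$ apart, and each has $\varepsilon\le\delta/x$.

**One of them satisfies 3.** Suppose instead that both $(r,2a_r)$ and $(r,2a_r+\delta_r)$ are mirrored for every listed $r$. Put $Q=9K$, and call a gap *large* if it exceeds $1.1\delta$.

Take the last listed $r$, and let $\pi,\pi'$ be its two permutations. With fewer than $2Q$ exceptions $i\le n$,

$$b_{\pi'(\pi(i))}-b_i\in[\delta_r-\varepsilon,\delta_r+\varepsilon]\subseteq(0,1.1\delta].$$

For such an $i$, some score exceeds $b_i$ by at most $1.1\delta$, so $g_i$ is not large. Hence fewer than $2Q$ gaps below this last $n$ are large.

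Now take any two listed positions $r<r'$, with associated values $n<n'$. By (7),

$$b_Q+b_{n-2Q}\le2a_r,\qquad b_Q+b_{n'}\ge2a_{r'}-\delta/x.$$

Subtracting gives

$$b_{n'}-b_{n-2Q}\ge1.98\delta(r'-r)-\delta/x>1.1\delta(r'-r+2Q).$$

So there is a large gap with index in $[n-2Q,n')$. Pair the first listed position with the second, the third with the fourth, and so on. The resulting intervals are disjoint, so they contain at least $x^{14}/4-1>2Q$ large gaps. This is a contradiction. We find $r$ and $r_2$ by testing every listed position. ∎

**Proposition 7.** *If there is no long run, Restricted SAT with at most $x/3$ occurrences of literals reduces to manipulation with $m$ candidates and two manipulators in time polynomial in $x$.*

**Proof:** By Propositions 1 and 5, it suffices to find a frame for which any solution can be taken to have types $r_1,r_2$.

Suppose first that $z>x^{30}$. Since $(3/2)^{2x}>b_m$, some $j=z+1+i\ell$ with $0\le i<2x$ has $b_{j+\ell}<\frac32b_j$. Take $n=j+\ell$, $J=(j,n)$ and $r_1=r_2=z$. This is a frame. It has a sink with cap 0, so both ballots have type at most $z$. Such ballots pay the same as ballots of type $z$.

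Now suppose $z\le x^{30}$. Take $\delta,r,r_2$ from Proposition 6, and put $r_1=r$, $n=r+4\ell$ and $J=[r+2,r+\ell]$. By (1), the item sizes on $J$ are at least $b_{r+2}-a_{r+1}\ge0.99x^{30}\delta$. They differ by at most $v(r)+\delta_r\le2x^9\delta$. So this too is a frame.

Consider a solution with types $e_1\le e_2$. Call a sink *good* if its shortfall is at most $\varepsilon$. We have $\tau\le4xv(r)=4x^{11}\varepsilon$, and at most $8\ell$ rivals are not sinks. Thus fewer than $K$ rivals fail to be good sinks.

**Both types are close to $n$.** If $e_2<4K$, then fewer than $9K$ rivals fail to be good sinks ranked on both ballots. This would make $(r,A)$ mirrored. So $e_2\ge4K$.

Let $\alpha$ and $\alpha'$ list the payments of the two ballots in slot order. Then $\alpha'_K=\alpha'_{4K}$. Apply (7) with $Q=K$ to the index pairs $(n-3K,4K)$ and $(n-2K,K)$. This gives

$$\alpha_{n-2K}-\alpha_{n-3K}\le\varepsilon.$$

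If $e_1<n-3K$, the left side is at least $v(n-3K)\ge v(r)/2>\varepsilon$. If $n-3K\le e_1<n-2K$, it is at least $b_{e_1+1}-a_{e_1}\ge\delta_{e_1}>\varepsilon$. Hence $e_1\ge n-2K$. At least $n-4K\ge K$ rivals are then unranked on both ballots. One of them is a good sink, so

$$A-\varepsilon\le a_{e_1}+a_{e_2}\le A.\tag{8}$$

**The types are exact.** Suppose $e_2>r_2$. Then $e_1<r$ by (8), so the first ballot pays some rival $b_n$. The load of this rival exceeds $b_n+a_{r_2}$, so its cap lies in $[2b^-,2b^+]\subseteq[2b_{r+1},2b_{r+\ell}]$.

If this rival is ranked on the second ballot, its load is at least $b_n+b_r$. That exceeds $2b_{r+\ell}$, because

$$b_n-b_{r+\ell}=v(r+\ell)+v(r+2\ell)+v(r+3\ell)>v(r).$$

If it is unranked on the second ballot, its shortfall is at least

$$\begin{aligned}2b_{r+1}-b_n-a_n&=(b_{r+1}-a_r)-(b_n-b_{r+1})-(a_n-a_r)\\&\ge(0.99x^{30}-2x^{29}-5\ell)\,\delta.\end{aligned}$$

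This exceeds $4x^{10}\delta\ge\tau$. Both cases are impossible, so $e_1\le e_2\le r_2$.

Every step $\delta_t$ with $|t-r|\le3K$ exceeds $\varepsilon$. If $e_2<r_2$, then $e_1\le r$, and the lower bound in (8) fails. So $e_2=r_2$, and (8) then gives $e_1=r$. ∎

### 5.3 The classification

To show that wideness is necessary for hardness, we use the following assumption. It is implied by the exponential time hypothesis in its almost everywhere form.

**(H)** There is an $\eta>0$ such that every algorithm for SAT, for all large $N$, takes more than $2^{N^\eta}$ steps on some formula of length at most $N$.

**Proposition 8.** *Consider unweighted manipulation with averaged partial votes, for a scoring rule with polynomially bounded integer scores.*

1. *If the rule is wide, the problem is NP-complete.*
2. *If its width is bounded, the problem is in P. If its width is $m^{o(1)}$, inputs of size $N$ can be decided in time $2^{N^{o(1)}}$.*
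3. *If the rule is pure and (H) holds, the problem is NP-complete if and only if the rule is wide.*

*Moreover, the problem is NP-complete with two manipulators for every wide rule of polynomial spread in which each score other than the lowest occurs at most $m^{o(1)}$ times.*

**Proof:** The manipulators' votes are a witness, so the problem is in NP. For part 1, convert a SAT formula into equivalent instances of both Permutation Sum and Restricted SAT. Choose a polynomially bounded $x$ that is large enough for both Propositions 4 and 7. Compute the scoring vector, test it for a long run, and apply the corresponding reduction.

Under the hypothesis of the final claim, there is no long run for large $x$, so Proposition 7 always applies. Part 2 follows from Proposition 2.

For part 3, take a pure rule that is not wide. Suppose SAT reduces to its manipulation problem with outputs of size at most $N^c$. There are infinitely many $m$ with $w(m)<m^{\eta/(3c)}$. For such an $m$, put $N=\lfloor m^{1/c}\rfloor$. Formulas of length at most $N$ yield elections with at most $m$ candidates and at most $m$ manipulators. Since $w$ is nondecreasing, Proposition 2 decides them in time $2^{O(N^{2\eta/3}\log N)}$. This contradicts (H). ∎

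Many familiar vectors consist of a fixed head, a fixed value repeated as often as needed, and a fixed tail. For these we obtain a dichotomy without (H). Manipulation is in P if the repeated value is the lowest score, and is NP-complete otherwise. The final claim of Proposition 8 also covers the Dowdall rule $(1,\frac12,\dots,\frac1m)$, whose spread is seen to be polynomial on scaling by $m^2$.

Two features of the reduction for veto cannot be avoided unless P = NP.

First, the coalition must be unbounded. If $k$ and the number of different scores are both bounded, we can try all choices of the $k$ types. Each ballot then has boundedly many different payments, and a polynomial dynamic program over the rivals can track how many of each have been used.

Second, some fixed votes must be partial. Otherwise each rival needs a whole number of further vetoes. As the coalition has $k$ vetoes in total, complete votes then do as well as partial ones.

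## 6 BORDA AND COALITIONS OF FIXED SIZE

The hardness result for Borda$_{av}$ in [10] concerns two manipulators. Hardness need not carry over to larger coalitions, which have more ways to spread their points. We use half points to pin down the votes of all but two members.

**Proposition 9.** *For every fixed $k\ge2$, manipulation of Borda$_{av}$ by $k$ unweighted voters is NP-complete when all votes may be partial.*

**Proof:** Here $b_i=i-1$ and $a_r=(r-1)/2$, whatever $m$ is. By induction on $k$, we reduce Permutation Sum to packing instances with an even number of rivals and slack 0, whose caps are sums of $k$ payments. Proposition 1 then gives hardness. With slack 0, every load in a solution equals its cap.

For $k=2$ we follow [3, 10]. Take rivals with caps $0,X_1,\dots,X_q$. If $q$ is even, add one more with cap $2(q+1)$. The cap 0 forces both ballots to have type 1, with that rival last. The added rival, if present, must be in the top slot of both. The others share the payments $1,\dots,q$ on each ballot. So the solutions are those of the Permutation Sum instance.

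Now take an instance with $k$ ballots and $n$ rivals, where $n$ is even. Put $h=a_{n+2}=(n+1)/2$, which is not an integer. Add one ballot and raise every cap by $h$. Add two rivals $u$ and $v$, with caps $k(n+1)+h$ and $kn+h$. The slack is still 0. An old solution extends to a new one if we put $u$ and then $v$ on top of each ballot, and add a ballot of type $n+2$.

Conversely, take a new solution. The load of $u$ is not an integer, so $u$ is unranked on some ballot, which pays it at most $h$. Each other ballot pays it at most $n+1$. All these bounds must be attained. Hence the first ballot has type $n+2$ and pays everybody $h$, and the other $k$ ballots rank $u$ in the top slot.

Rival $v$ must receive $kn$ from these $k$ ballots, so each ranks it in slot $n+1$. Their types are therefore at most $n$. Deleting $u$, $v$ and the first ballot leaves a solution of the old instance. ∎

With one manipulator the problem is in P, since we can try each type and give larger payments to larger caps. This settles Borda$_{av}$ for every coalition size. Table 1 collects the main cases.

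| Rule | Complete votes | Averaged partial votes |
|---|---|---|
| Bounded width, e.g. plurality or $t$-approval | P [7, 13] | P |
| Veto and $t$-veto | P [7, 13] | **NP-complete** |
| $\lfloor m/2\rfloor$-approval | P [7] | **NP-complete** |
| Borda | NP-complete for $k=2$ [2, 3] | NP-complete for $k=2$ [10] **and each fixed $k\ge3$** |
| Wide, with polynomially bounded integer scores | depends on the rule | **NP-complete** |

**Table 1.** Unweighted manipulation, with $t$ constant. The coalition size $k$ is part of the input unless stated. New hardness results are in bold.

## 7 CONCLUSIONS

The hardness of manipulating Borda$_{av}$ is shared by every wide rule with polynomially bounded integer scores. For pure rules in this class, and assuming (H), wideness is exactly the condition for NP-completeness. Averaging creates many different payments even from a vector with two different entries, and this is enough to make veto hard to manipulate.

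Some questions remain. Our algorithm allows arbitrary scores, but our reductions do not, so wide rules with exponentially large scores are open. For unbounded widths of order $m^{o(1)}$, we have not determined when polynomial time is possible. Finally, our results concern the worst case and use very many candidates. They do not show that manipulation is difficult in the elections that arise in practice.

## REFERENCES

[1] H. Aziz, S. Gaspers, J. Gudmundsson, S. Mackenzie, N. Mattei and T. Walsh. Computational aspects of multi-winner approval voting. *AAMAS*, 2015. arXiv:1407.3247.

[2] N. Betzler, R. Niedermeier and G. J. Woeginger. Unweighted coalitional manipulation under the Borda rule is NP-hard. *IJCAI*, 2011.

[3] J. Davies, G. Katsirelos, N. Narodytska and T. Walsh. Complexity of and algorithms for Borda manipulation. *AAAI*, 2011. arXiv:1105.5667.

[4] Z. Fitzsimmons and E. Hemaspaandra. Complexity of manipulative actions when voting with ties. *ADT*, 2015. arXiv:1506.04722.

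[5] V. Gandikota, B. Ghazi and E. Grigorescu. NP-hardness of Reed–Solomon decoding, and the Prouhet–Tarry–Escott problem. *SIAM Journal on Computing*, 47(4), 2018.

[6] G. H. Hardy and E. M. Wright. *An Introduction to the Theory of Numbers*. Oxford University Press, 5th edition, 1979.

[7] E. Hemaspaandra and H. Schnoor. Complexity dichotomies for unweighted scoring rules. arXiv:1604.05264, 2016.

[8] V. Menon and K. Larson. Computational aspects of strategic behaviour in elections with top-truncated ballots. *Autonomous Agents and Multi-Agent Systems*, 2017. Preliminary version: arXiv:1505.05900.

[9] V. Menon and K. Larson. Reinstating combinatorial protections for manipulation and bribery in single-peaked and nearly single-peaked electorates. *AAAI*, 2016. arXiv:1511.08141.

[10] N. Narodytska and T. Walsh. The computational impact of partial votes on strategic voting. *ECAI*, 2014. arXiv:1405.7714.

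[11] C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics*, 8(1):85–89, 1984.

[12] W. Yu, H. Hoogeveen and J. K. Lenstra. Minimizing makespan in a two-machine flow shop with delays and unit-time operations is NP-hard. *Journal of Scheduling*, 7(5):333–348, 2004.

[13] M. Zuckerman, A. D. Procaccia and J. S. Rosenschein. Algorithms for the coalitional manipulation problem. *Artificial Intelligence*, 173(2):392–412, 2009.
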